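\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\spn}{span}

\title{Asymptotic Efficiency of the Spatial Envelope: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\hrule
\begin{abstract}
Envelopes improve estimation in multivariate regression by setting aside response variation that is unrelated to the predictors. The \textit{Spatial Envelope} of Rekabdarkolaee, Wang, Naji and Fuentes carries this idea over to spatially correlated data. Their main theorem gives the normal limit of the estimator and shows that its asymptotic variance is at most that of the full model. As in the independent case, the proof rests on Shapiro's theory of overparameterized models. We give a short proof that does without this theory. Near the true parameter, one fixed polynomial in the fitted coefficients and covariance matrix is a basis of the fitted envelope. Given this fact, the theorem follows from first derivatives, with no rank condition, Hessian or implicit function theorem. The same argument shows the effect of estimating the spatial correlation.
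\end{abstract}
\noindent\textit{Keywords}: Dimension reduction, Krylov subspace, Overparameterization, Spatial correlation.
\vspace{0.1in}
\hrule

\section{Introduction}

Environmental and health studies often record several responses at each of many sites. The usual starting point for relating them to predictors is the linear model
\[
Y=\alpha+\beta X+\epsilon ,
\]
with $Y\in\mathbb R^r$, $X\in\mathbb R^p$, and a normal error whose covariance matrix $V$ is positive definite. Cook, Li and Chiaromonte (2010) introduced the \textit{Envelope} model, which ties $\beta$ to an invariant subspace of $V$, and proved an efficiency theorem for independent observations. Rekabdarkolaee, Wang, Naji and Fuentes (2020), abbreviated RWNF below, extended the model and the theorem to errors with a separable spatial covariance.

The difficulty in these theorems is that the envelope parameters are not identified. Cook, Li and Chiaromonte (2010) and RWNF calculate an information matrix and a gradient matrix, and then take the limit law from Shapiro (1986). Ding and Cook (2018) proceed in the same way for matrix responses, as do May and Rekabdarkolaee (2022) for spatial predictor envelopes. Shapiro's result concerns minimum discrepancy estimation at a regular point, where in particular the gradient matrix has locally constant rank. A complete proof along this route therefore consists of the matrix calculations, a check of regularity, and the proof of Shapiro's result. One could work instead in the identifiable coordinates of Cook, Forzani and Su (2016). Classical likelihood theory would then require consistency of the estimated subspace and nonsingularity of the information in those coordinates.

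We replace these steps by one explicit formula. The envelope is known to be the Krylov space spanned by $\beta,V\beta,V^2\beta,\dots$; see Cook, Li and Chiaromonte (2007), and Helland (1990) and Cook, Helland and Su (2013) for the link with partial least squares. In that literature, Krylov matrices of unconstrained estimates are used to build estimators. Here we evaluate one at the \emph{constrained} maximum likelihood estimate, where it returns a basis of the fitted envelope exactly. This makes the unidentified parameters a smooth function of the identified ones. We have not seen this use of the Krylov space elsewhere. The remaining ideas are classical. Viewing a constrained estimator as an approximate projection goes back at least to Chernoff (1954), and our final variance comparison is that of Cook, Li and Chiaromonte (2010).

Section 2 recalls envelopes, and Section 3 defines the spatial estimator. Section 4 states the results, and Section 5 discusses them. The proofs are in the Appendix, where Sections 6.2 and 6.3 contain the whole proof of the theorem.

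\section{Brief Review of Envelopes}

Write $G^\dagger$ for the Moore--Penrose inverse of a matrix $G$. Then $P_G=GG^\dagger$ is the orthogonal projection onto its column space $\spn(G)$, and we put $Q_G=I-P_G$. The subspace $\spn(G)$ \textit{reduces} a symmetric matrix $W$ if $W$ maps it into itself, or equivalently if $W=P_GWP_G+Q_GWQ_G$.

The \textit{envelope} is the smallest subspace that contains $\spn(\beta)$ and reduces $V$. As in RWNF, $u$ denotes its dimension and $0<u\le r$. Fix an orthogonal matrix $(\Gamma_1,\Gamma_0)$ whose first $u$ columns $\Gamma_1$ span the envelope. Then
\[
\beta=\Gamma_1\eta,\qquad V=\Gamma_1\Omega_1\Gamma_1^T+\Gamma_0\Omega_0\Gamma_0^T ,
\]
with $\Omega_1,\Omega_0>0$. Terms involving $\Gamma_0$ are absent when $u=r$.

The columns of $\beta,V\beta,V^2\beta,\dots$ lie in the envelope. Their span contains $\spn(\beta)$ and reduces $V$, so by minimality it equals the envelope. Hence there are fixed $p\times u$ matrices $L_0,\dots,L_m$ such that
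\begin{equation}\label{krylov}
\Gamma_1=\sum_{j=0}^m V^j\beta L_j .
\end{equation}

The envelope model is the set $\mathcal M$ of pairs $(b,W)$, with $b\in\mathbb R^{r\times p}$ and $W>0$, for which some $u$-dimensional subspace contains $\spn(b)$ and reduces $W$. We identify a pair $(b,W)$ with the vector that stacks $\vect(b^T)$ and $\vech(W)$, and write $|\cdot|$ for the Euclidean norm. The true pair is $\psi_*=(\beta,V)\in\mathcal M$.

\section{The Spatial Envelope}

Let the rows of $\mathbf Y\in\mathbb R^{n\times r}$ and $\mathbf X\in\mathbb R^{n\times p}$ hold the responses and the nonrandom predictors at $n$ sites. The spatial model is
\begin{equation}\label{model}
\mathbf Y=\mathbf 1\alpha^T+\mathbf X\beta^T+\boldsymbol\epsilon,\qquad
\vect(\boldsymbol\epsilon)\sim N\{0,\,V\otimes\rho(\theta)\},
\end{equation}
where $\rho(\theta)$ is a positive definite $n\times n$ correlation matrix.

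Let $R$ be the correlation matrix used in the fit. Thus $R=\rho(\theta)$ if $\theta$ is known, and $R=\rho(\hat\theta)$ if it is estimated, whether jointly with the other parameters or separately. Maximizing the likelihood over $\alpha$ centers the columns of $\mathbf X$ and $\mathbf Y$ at their means with weights $R^{-1}\mathbf 1/(\mathbf 1^TR^{-1}\mathbf 1)$. Call the centered matrices $X_c$ and $Y_c$, and put
\begin{gather*}
M_n=n^{-1}X_c^TR^{-1}X_c,\qquad B=Y_c^TR^{-1}X_c(nM_n)^{-1},\\
S=n^{-1}(Y_c-X_cB^T)^TR^{-1}(Y_c-X_cB^T).
\end{gather*}
Since $X_c^TR^{-1}(Y_c-X_cB^T)=0$, the negative log likelihood divided by $n$ is, up to a term free of $(b,W)$,
\begin{equation}\label{F}
F(b,W)=\tfrac12\log\det W+\tfrac12\tr\bigl[W^{-1}\{S+(b-B)M_n(b-B)^T\}\bigr].
\end{equation}
The algorithm of RWNF centers at ordinary means instead. This also leads to \eqref{F}, and Theorem 1 covers both conventions.

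The full model estimator is $\tilde\psi=(B,S)$. The \textit{spatial envelope estimator} $\hat\psi=(\hat\beta,\hat V)$ is any measurable minimizer of $F$ over $\mathcal M$. A minimum exists when $S,M_n>0$. Indeed, the sublevel sets of $F$ are then compact by \eqref{gap} below, and $\mathcal M$ is closed in $\{W>0\}$ because the orthogonal projections of rank $u$ form a compact set.

\section{Theoretical Properties}

The limit law is expressed through the gradient of $(\beta,V)$ with respect to the envelope parameters $\phi_*=(\eta,\Gamma_1,\Omega_1,\Omega_0)$. To define it, we must say how $\Gamma_0$ moves with $\Gamma_1$. Let $\mathcal U$ be the open set of all $\phi=(e,G,O_1,O_0)$, of the same shape as $\phi_*$, with $(G,\Gamma_0)$ nonsingular and $O_1,O_0$ symmetric positive definite. Put
\begin{equation}\label{psi}
\psi(\phi)=\bigl(Ge,\;GO_1G^T+G_0O_0G_0^T\bigr),\qquad G_0=Q_G\Gamma_0 .
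\end{equation}
As in Cook, Forzani and Su (2016) and Kim, Lee and Park (2026), the bases need not be orthonormal. The map $\psi$ is smooth and $\psi(\phi_*)=\psi_*$. Also $\psi(\mathcal U)\subseteq\mathcal M$, because $G_0$ is a basis of $\spn(G)^\perp$. Let $\Psi=\psi'(\phi_*)$. Section 6.5 confirms that this is the gradient matrix of RWNF, although the proof of the theorem never uses its entries.

Suppose that $M_n$ has a limit $M>0$. With $E_r$ defined by $\vect(W)=E_r\vech(W)$ for symmetric $W$, set
\[
J=\begin{bmatrix}V^{-1}\otimes M&0\\0&\tfrac12E_r^T(V^{-1}\otimes V^{-1})E_r\end{bmatrix},
\qquad \Lambda=J^{-1}.
\]
For centered predictors, $X_c=\mathbf X$, this is the limit of the information matrix of RWNF. In terms of pairs $x=(b,W)$ and $\dot x=(\dot b,\dot W)$, the definition reads
\begin{equation}\label{form}
x^TJ\dot x=\tr(V^{-1}bM\dot b^T)+\tfrac12\tr(V^{-1}WV^{-1}\dot W).
\end{equation}
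RWNF take $\Lambda$ to be the asymptotic variance under the full model, that is,
\begin{equation}\label{full}
\sqrt n(\tilde\psi-\psi_*)\xrightarrow{d}N(0,\Lambda).
\end{equation}
The first lemma verifies this premise when the correlation is known.

\medskip\noindent\textbf{Lemma 1:} \textit{If $R=\rho(\theta)$, the centering is weighted, and $M_n\to M>0$, then \eqref{full} holds.}

\medskip
The proof is in Section 6.1. The second lemma, proved in Section 6.2, removes the difficulty caused by overparameterization.

\medskip\noindent\textbf{Lemma 2:} \textit{There is a smooth map $g$ from an open neighborhood $\mathcal N$ of $\psi_*$ into $\mathcal U$ such that $g(\psi_*)=\phi_*$ and $\psi(g(x))=x$ for every $x\in\mathcal M\cap\mathcal N$.}

\medskip\noindent\textbf{Theorem 1:} \textit{Suppose that $M_n\to M>0$ in probability and that \eqref{full} holds. Then
\begin{equation}\label{main}
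\sqrt n(\hat\psi-\psi_*)\xrightarrow{d}N(0,\Lambda_0),\qquad
\Lambda_0=\Psi(\Psi^TJ\Psi)^\dagger\Psi^T,
\end{equation}
and $\Lambda^{-1/2}(\Lambda-\Lambda_0)\Lambda^{-1/2}\ge0$. Moreover, with $\Pi=\Lambda_0J$,
\begin{equation}\label{lin}
\hat\psi-\psi_*=\Pi(\tilde\psi-\psi_*)+o_p(n^{-1/2}).
\end{equation}
This expansion remains valid if \eqref{full} is weakened to $\tilde\psi-\psi_*=O_p(n^{-1/2})$.}

\medskip
The proof is in Section 6.3. The first two assertions are Theorem 1 of RWNF with its misprints corrected. Their arXiv version has $\hat\phi-\phi$ in place of $\hat\psi-\psi_*$, and $\Psi(\Psi^T\Lambda\Psi)^\dagger\Psi$ for $\Lambda_0$. However, $\phi$ is not identified, and that matrix product is in general undefined. The form \eqref{main} is the one used in their Corollary 1 and in Cook, Li and Chiaromonte (2010).

The expansion \eqref{lin} also shows what happens when $\theta$ is estimated. The following supplement is proved in Section 6.4 and is not needed for the theorem.

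\medskip\noindent\textbf{Corollary 1:} \textit{Assume the conditions of Lemma 1, and let $\hat\theta-\theta=O_p(n^{-1/2})$. Suppose that $A(t)=\rho(\theta)^{1/2}\rho(t)^{-1}\rho(\theta)^{1/2}$ has continuous first and second partial derivatives on a fixed ball about $\theta$, bounded in operator norm uniformly in $t$ and $n$. Then replacing $R=\rho(\theta)$ by $\rho(\hat\theta)$ changes each of $\tilde\psi$ and $\hat\psi$ by
\[
(0,c_nV)+o_p(n^{-1/2}),\qquad c_n=n^{-1}\sum_k(\hat\theta_k-\theta_k)\tr\,\partial_kA(\theta).
\]
In particular, the limit laws of $B$ and $\hat\beta$, and the ordering of their asymptotic variances, are unchanged.}

\medskip
The term $c_nV$ can matter. Take $r=u=1$ and $\rho_{ij}=\theta^{|i-j|}$ with $0<\theta<1$. In this autoregression, the estimators of $\theta$ and of $\tau=V(1-\theta^2)$ are asymptotically independent and normal, with variances $1-\theta^2$ and $2\tau^2$ (Pierce, 1971). By the delta method, $\hat V$ has asymptotic variance $2V^2(1+\theta^2)/(1-\theta^2)$, whereas $\Lambda_0=\Lambda$ gives $2V^2$. So the premise \eqref{full} cannot be dropped when $\theta$ is estimated.

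A small case illustrates the theorem. Let $r=2$, $p=u=1$, $\beta=(\eta,0)^T$ with $\eta\ne0$, and $V=\mathrm{diag}(\sigma_1^2,\sigma_0^2)$. The basis supplied by Lemma 2 can be taken to be $\hat\beta/\eta$. The only restriction on a vector in $\spn(\Psi)$ is that $(b_2,W_{21})$ be a multiple of $(\eta,\sigma_1^2-\sigma_0^2)$. The matrix $J$ is diagonal, with weights $M/\sigma_0^2$ and $1/(\sigma_0^2\sigma_1^2)$ on these two coordinates. Therefore
\[
\mathrm{avar}(\sqrt n\,\hat\beta_2)=\frac{\sigma_0^2\sigma_1^2\eta^2}{M\sigma_1^2\eta^2+(\sigma_0^2-\sigma_1^2)^2}\le\frac{\sigma_0^2}{M},
\]
in agreement with the single covariate formula of RWNF.

\section{Conclusion}

The efficiency theorem needs only one fact about the geometry of envelopes: a model point near the truth has parameters comparably near the true ones. The identity \eqref{krylov} supplies this fact through an explicit formula, and it is the only place where minimality of the envelope is used. Repeated eigenvalues of $V$ and rank deficiency of $\beta$ require no special treatment. The $\sqrt n$-consistency of the fitted subspace, which is a separate proposition in Cook and Zhang (2016), follows here from the smoothness of $g$.

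The expansion \eqref{lin} uses neither normality nor the form of the dependence. It therefore transfers any $\sqrt n$ limit law of $(B,S)$ to the envelope estimator. As in the original theorem, $u$ is the true dimension. We have not studied its selection, nor conditions for the rate of $\hat\theta$ assumed in Corollary 1.

\section{Appendix: Theoretical Results}

\subsection{Proof of Lemma 1}

Write $\rho=\rho(\theta)$ and $a=\rho^{-1/2}\mathbf 1$. Multiplying \eqref{model} by $\rho^{-1/2}$ gives an ordinary regression whose error matrix $Z=\rho^{-1/2}\boldsymbol\epsilon$ has independent $N(0,V)$ rows. The $p$ columns of $\rho^{-1/2}X_c(nM_n)^{-1/2}$, followed by $a/|a|$, are orthonormal. Extend them to an orthonormal basis $q_1,\dots,q_n$ of $\mathbb R^n$. The vectors $\xi_i=Z^Tq_i$ are again independent $N(0,V)$, and
\[
\sqrt n(B-\beta)=(\xi_1,\dots,\xi_p)M_n^{-1/2},\qquad nS=\sum_{i=p+2}^n\xi_i\xi_i^T .
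\]
So $B$ and $S$ are independent, and $\sqrt n\vect\{(B-\beta)^T\}\sim N(0,V\otimes M_n^{-1})$. By the central limit theorem, $\sqrt n\vech(S-V)\xrightarrow{d}N(0,C)$, where $C$ is the covariance matrix of $\vech(\xi_1\xi_1^T)$.

Let $J_2$ be the lower block of $J$, and let $h=\vech(W)$ with $W$ symmetric. By \eqref{form}, $h^TJ_2\vech(\xi_1\xi_1^T)=\frac12\xi_1^TV^{-1}WV^{-1}\xi_1$. This normal quadratic form has variance $\frac12\tr\{(V^{-1}W)^2\}=h^TJ_2h$. Hence $J_2CJ_2=J_2$, that is, $C=J_2^{-1}$. \hfill$\square$

\subsection{Proof of Lemma 2}

For $x=(b,W)$, use the matrices $L_j$ of \eqref{krylov} to define
\[
G=\sum_{j=0}^mW^jbL_j,\qquad
g(x)=\bigl(G^\dagger b,\;G,\;G^\dagger W(G^\dagger)^T,\;G_0^\dagger W(G_0^\dagger)^T\bigr),
\]
where $G_0=Q_G\Gamma_0$ as before. At $x=\psi_*$ we have $G=\Gamma_1$, $G_0=\Gamma_0$ and $g(x)=\phi_*$. On a small neighborhood $\mathcal N$ of $\psi_*$, the matrices $G$ and $G_0$ keep full column rank, so $g$ is smooth and takes values in $\mathcal U$. Substitution in \eqref{psi} gives
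\[
\psi(g(x))=(P_Gb,\;P_GWP_G+Q_GWQ_G).
\]
Now let $x\in\mathcal M\cap\mathcal N$, and let $\mathcal S$ be a $u$-dimensional subspace that contains $\spn(b)$ and reduces $W$. The columns of every $W^jb$ lie in $\mathcal S$, and hence so do the $u$ independent columns of $G$. Thus $\spn(G)=\mathcal S$, and the last display equals $(b,W)$. \hfill$\square$

\subsection{Proof of Theorem 1}

The matrix $P=J^{1/2}\Lambda_0J^{1/2}$ is the orthogonal projection onto $\spn(J^{1/2}\Psi)$, and $\Pi=J^{-1/2}PJ^{1/2}$. Consequently
\begin{equation}\label{proj}
\Pi\Psi=\Psi,\qquad \Pi\Lambda\Pi^T=\Lambda_0,\qquad
\Lambda^{-1/2}(\Lambda-\Lambda_0)\Lambda^{-1/2}=I-P\ge0 .
\end{equation}
So it suffices to prove \eqref{lin}, since \eqref{main} then follows from \eqref{full} and Slutsky's lemma. Put $d=\hat\psi-\psi_*$ and $z=\tilde\psi-\psi_*=O_p(n^{-1/2})$. Limits below are in probability, and we work on events whose probability tends to one.

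\medskip\noindent\textit{Step 1: consistency.} Let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $S^{1/2}W^{-1}S^{1/2}$. By \eqref{F},
\begin{equation}\label{gap}
2\{F(b,W)-F(B,S)\}=\sum_{i=1}^r(\lambda_i-1-\log\lambda_i)+\tr\{W^{-1}(b-B)M_n(b-B)^T\},
\end{equation}
and every term on the right is nonnegative. The right side tends to zero at $\psi_*$. Since $F(\hat\psi)\le F(\psi_*)$, it also tends to zero at $\hat\psi$. There the sum forces each $\lambda_i\to1$, so $\hat V\to V$. The trace then forces $\hat\beta-B\to0$. Thus $d\to0$.

\medskip\noindent\textit{Step 2: the model determines $(I-\Pi)d$.} Put $\hat\phi=g(\hat\psi)$. By Lemma 2, $\psi(\hat\phi)=\hat\psi$ and $\hat\phi-\phi_*=O(|d|)$. Since $\psi$ is differentiable, $d=\Psi(\hat\phi-\phi_*)+o_p(1)|d|$. By \eqref{proj},
\begin{equation}\label{normal}
(I-\Pi)d=o_p(1)|d| .
\end{equation}

\medskip\noindent\textit{Step 3: the likelihood equation determines $\Pi d$.} The derivative of $F$ at $(b,W)$ in the direction $(\dot b,\dot W)$ is
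\[
\tr\{W^{-1}(b-B)M_n\dot b^T\}
+\tfrac12\tr\bigl[W^{-1}\{W-S-(b-B)M_n(b-B)^T\}W^{-1}\dot W\bigr].
\]
At $\hat\psi$ we have $(b-B,W-S)=d-z\to0$, $W\to V$ and $M_n\to M$. Comparison with \eqref{form} gives $\nabla F(\hat\psi)=J(d-z)+o_p(1)|d-z|$.

Because $\psi(\mathcal U)\subseteq\mathcal M$, the point $\hat\phi$ minimizes $F\circ\psi$ over the open set $\mathcal U$. Hence $\psi'(\hat\phi)^T\nabla F(\hat\psi)=0$. As $\psi'(\hat\phi)\to\Psi$, we get $\Psi^TJ(d-z)=o_p(1)|d-z|$. Multiplying by $\Psi(\Psi^TJ\Psi)^\dagger$ yields
\begin{equation}\label{tangent}
\Pi d=\Pi z+o_p(1)|d-z| .
\end{equation}

Adding \eqref{normal} and \eqref{tangent} gives $d=\Pi z+o_p(1)(|d|+|z|)$. Taking norms and moving the term in $|d|$ to the left shows that $d=O_p(n^{-1/2})$. The remainder is therefore $o_p(n^{-1/2})$, which is \eqref{lin}. \hfill$\square$

\subsection{Proof of Corollary 1}

Take $\rho$, $a$, $Z$ and $X_c$ from Section 6.1, all at the true $\theta$. Put $D=(\sqrt n\,a/|a|,\;\rho^{-1/2}X_c)$, so that $D^TD/n\to\mathrm{diag}(1,M)$ and $D^TZ=O_p(\sqrt n)$. The full model fit with $R=\rho(\hat\theta)$ is the regression of $\rho^{-1/2}\mathbf Y$ on $D$ with weight matrix $\hat A=A(\hat\theta)$. For this fit, $(B-\beta)^T$ consists of the last $p$ rows of $(D^T\hat AD)^{-1}D^T\hat AZ$, the matrix $nM_n$ is the Schur complement of the first entry of $D^T\hat AD$, and
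\[
nS=Z^T\hat AZ-Z^T\hat AD(D^T\hat AD)^{-1}D^T\hat AZ .
\]
Setting $\hat A=I$ gives the fit with known $\theta$.

Write $A_k=\partial_kA(\theta)$. By Taylor's theorem, $\hat A=I+\sum_k(\hat\theta_k-\theta_k)A_k+O_p(n^{-1})$ in operator norm. The entries of $D^TA_kZ$ and of $Z^TA_kZ-(\tr A_k)V$ have mean zero and variance $O(n)$, and $D$ and $Z$ have norms $O_p(\sqrt n)$. Hence
\begin{gather*}
D^T\hat AD=D^TD+O_p(\sqrt n),\qquad D^T\hat AZ=D^TZ+O_p(1),\\
Z^T\hat AZ=Z^TZ+nc_nV+O_p(1).
\end{gather*}
So $M_n$ still tends to $M$, and $\tilde\psi$ changes by $(0,c_nV)+O_p(n^{-1})$, where $c_n=O_p(n^{-1/2})$. Thus \eqref{lin} applies to both fits, and $\hat\psi$ changes by $c_n\Pi(0,V)+o_p(n^{-1/2})$. Finally, differentiating $\psi(\eta,\Gamma_1,t\Omega_1,t\Omega_0)=(\beta,tV)$ at $t=1$ shows that $(0,V)\in\spn(\Psi)$. Hence $\Pi(0,V)=(0,V)$. \hfill$\square$

\subsection{The gradient matrix}

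In $G_0=\Gamma_0-G(G^TG)^{-1}G^T\Gamma_0$, the factor $G^T\Gamma_0$ vanishes at $G=\Gamma_1$. The derivative there is therefore $\dot G_0=-\Gamma_1\dot G^T\Gamma_0$. By \eqref{psi}, $\Psi$ maps $(\dot e,\dot G,\dot O_1,\dot O_0)$ to
\[
\bigl(\Gamma_1\dot e+\dot G\eta,\;\;N+N^T+\Gamma_1\dot O_1\Gamma_1^T+\Gamma_0\dot O_0\Gamma_0^T\bigr),
\]
where $N=\dot G\Omega_1\Gamma_1^T-V_0\dot G\Gamma_1^T$ and $V_0=\Gamma_0\Omega_0\Gamma_0^T$. Let $C_r=E_r^\dagger$, and define $K_{rp}$ by $K_{rp}\vect(b)=\vect(b^T)$. In the coordinates $(\vect e,\vect G,\vech O_1,\vech O_0)$, the matrix of this map is
{\small
\[
\begin{bmatrix}
K_{rp}(I_p\otimes\Gamma_1)&K_{rp}(\eta^T\otimes I_r)&0&0\\
0&2C_r(\Gamma_1\Omega_1\otimes I_r-\Gamma_1\otimes V_0)&C_r(\Gamma_1\otimes\Gamma_1)E_u&C_r(\Gamma_0\otimes\Gamma_0)E_{r-u}
\end{bmatrix},
\]}%
which is the matrix $\Psi$ displayed in the appendix of RWNF.

\end{document}
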